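\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Xb}{\overline{\mathcal X}}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Prob}{\mathcal P}
\newcommand{\Haus}{\mathcal H^{d-1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Cut}{Cut}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title[Attaining the square-root stability bound]{When is the square-root stability bound\\ for Kantorovich potentials attained?}
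\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fix a source density bounded above and below on a John domain of a complete Riemannian manifold of dimension $d\ge2$. Kitagawa, Letrouit and Mérigot proved that the Kantorovich potential is a $\frac12$-Hölder function of the target, from $W_1$ to $L^2$. We show that this exponent is optimal for \emph{every} such source on a closed manifold violating the Ma--Trudinger--Wang condition, for instance one with a negative sectional curvature somewhere. The same holds for every such source in $\R^d$ with non-convex support. In both cases the bound is attained, up to a constant, at a fixed target with smooth positive density. This follows from a criterion which is exact on closed manifolds: at a target with density bounded above and below, the bound is attained if and only if the dual potential is non-differentiable on a set of positive $(d-1)$-dimensional measure.
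\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction and main results}

\subsection{Motivation and setting}
Throughout, $M$ is a smooth, complete, connected Riemannian manifold without boundary, of dimension $d\ge2$, and $c=\frac12\dist^2$. We fix a John domain $\X\subset M$. This is a bounded open set in which every point can be joined to a common base point by a curve that, after length $t$, is at distance at least a fixed multiple of $t$ from $M\setminus\X$. We also fix a nonempty compact set $\Y\subset M$ which is the closure of its interior. If $M$ is closed, one may take $\X=\Y=M$.

A probability measure $\rho$ on $\X$ is an \emph{admissible source} if its density with respect to the volume lies between two positive constants. A probability measure on $\Y$ with the same property is a \emph{non-degenerate target}.

Fix an admissible source $\rho$. By McCann's theorem \cite{Mc}, each $\mu\in\Prob(\Y)$ is the image of $\rho$ under a unique optimal map $T_\mu=\exp(-\nabla\phi_\mu)$. We normalize the Kantorovich potential by $\int\phi_\mu\dd\rho=0$. Kitagawa, Letrouit and Mérigot \cite[Theorem 1.2]{KLM} proved that
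\begin{equation}\label{e:klm}
\|\phi_\mu-\phi_\nu\|_{L^2(\rho)}\le C\,W_1(\mu,\nu)^{1/2}\qquad\text{for all }\mu,\nu\in\Prob(\Y).
\end{equation}
They also showed, by a radial example in the Euclidean ball, that the exponent cannot in general exceed $\frac12+\frac1d$ \cite[Remark 3.4]{KLM}. This leaves room for improvement on any given manifold.

We ask whether \eqref{e:klm} can be improved once $M$ and $\rho$ are given. The answer involves the dual potential and its singular set,
\begin{equation}\label{e:psi}
\psi_\mu(y)=\min_{x\in\Xb}\big(c(x,y)-\phi_\mu(x)\big),\qquad
\Sigma_\mu=\{y\in M:\ \psi_\mu\text{ is not differentiable at }y\}.
\end{equation}

\subsection{Main results}
We use a strong notion of optimality. One target is fixed, the perturbed targets stay comparable to it, and the potentials are compared in $L^1$.

\begin{definition}\label{d:attained}
The bound \eqref{e:klm} is \emph{attained at} $\mu\in\Prob(\Y)$ if there is $C>0$ such that, for all small $\eps>0$, some $\nu_\eps\in\Prob(\Y)$ satisfies $\frac12\mu\le\nu_\eps\le\frac32\mu$ and
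\[
W_p(\mu,\nu_\eps)\le C\eps^{1+1/p}\quad(1\le p\le\infty),\qquad
\|\phi_\mu-\phi_{\nu_\eps}\|_{L^1(\rho)}\ge C^{-1}\eps .
\]
\end{definition}

In this case both sides of \eqref{e:klm} are of order $\eps$ for the pair $(\mu,\nu_\eps)$. Moreover, no Hölder estimate in $W_p$, $p<\infty$, can have an exponent larger than $p/(p+1)$.

A vector $q\in T_yM$ is a \emph{minimizing velocity from $y$ to $x$} if $\exp_yq=x$ and $|q|=\dist(x,y)$. If $x$ is outside the cut locus $\Cut(y)$, this vector is unique and is written $\log_yx$. For such $x$ and for $\xi,\eta\in T_yM$, set
\[
\mathfrak S_{y,x}(\xi,\eta)=-\frac32\,\partial_s^2\partial_t^2\Big|_{s=t=0}\,
c\big(\exp_y(\log_yx+s\eta),\ \exp_y(t\xi)\big).
\]
The (weak) Ma--Trudinger--Wang condition, or MTW condition, asks that $\mathfrak S_{y,x}(\xi,\eta)\ge0$ whenever $\xi\perp\eta$. For orthonormal $\xi,\eta$, the number $\mathfrak S_{y,y}(\xi,\eta)$ is the sectional curvature of the plane they span \cite{Lo1}.

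\begin{theorem}[Optimality for every source]\label{t:main}
Let $\rho$ be any admissible source. Assume that one of the following holds for some $y_0$ in the interior of $\Y$.
\begin{enumerate}[\rm(a)]
\item There are $x_0\in\X\setminus\Cut(y_0)$ and $\xi\perp\eta$ in $T_{y_0}M$ with $\mathfrak S_{y_0,x_0}(\xi,\eta)<0$.
\item There are $x_1,x_2\in\X\setminus\Cut(y_0)$ such that the segment $[\log_{y_0}x_1,\log_{y_0}x_2]$ contains a vector which is not a minimizing velocity from $y_0$ to a point of $\Xb$.
\end{enumerate}
Then there is a nonempty $W_1$-open set $\mathcal O\subset\Prob(\Y)$ such that \eqref{e:klm} is attained at every non-degenerate target in $\mathcal O$. In particular, it is attained at a target with smooth positive density on $\Y$.
\end{theorem}

Assumption (a) holds if some sectional curvature is negative at a point of $\X$ interior to $\Y$. With $\Y=M$, the theorem therefore applies to the normalized volume of every metric on a closed surface of negative Euler characteristic, and of every non-flat torus. The MTW condition can also fail in positive curvature \cite{Kim}. In $\R^d$, assumption (b) says that $\Xb$ is not convex.

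Theorem \ref{t:main} rests on the first part of the following criterion.

\begin{theorem}[Criterion at a given target]\label{t:crit}
Let $\rho$ be admissible and let $\mu\in\Prob(\Y)$ have a bounded density.
\begin{enumerate}[\rm(i)]
\item Suppose that the density of $\mu$ is bounded below by a positive constant on an open set $U\subset\Y$, and that $\Haus(\Sigma_\mu\cap U)>0$. Then \eqref{e:klm} is attained at $\mu$.
\item If $\Haus(\Sigma_\mu\cap\supp\mu)=0$, then
\[
\|\phi_\mu-\phi_\nu\|_{L^2(\rho)}=o\big(W_1(\mu,\nu)^{1/2}\big)\qquad\text{as }\nu\to\mu\text{ in }\Prob(\Y).
\]
\item Suppose that $\Y=M$ is closed, or that $\Y$ is a convex body in $M=\R^d$. If $\psi_\mu|_\Y\in C^{1,\alpha}(\Y)$ for some $\alpha\in(0,1]$, then for all $\nu\in\Prob(\Y)$,
\[
\|\phi_\mu-\phi_\nu\|_{L^2(\rho)}\le C\,W_1(\mu,\nu)^{\frac1{2-\beta}},\qquad \beta=\frac{2\alpha}{(1+\alpha)(d+2)}.
\]
\end{enumerate}
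\end{theorem}

If $\Y=M$ is closed and $\mu$ is non-degenerate, parts (i) and (ii) cover all cases: the bound is attained at $\mu$ if and only if $\Haus(\Sigma_\mu)>0$. In two model geometries, regularity theory provides a converse to Theorem \ref{t:main}.

\begin{corollary}[Euclidean space and round sphere]\label{c:models}
Let $\rho$ be admissible. Consider one of the following settings and the corresponding property {\rm(P)}:
\begin{itemize}
\item $M=\R^d$, $\Y$ is a convex body, and {\rm(P)} means that $\Xb$ is convex;
\item $M=\Y$ is the round sphere, and {\rm(P)} means that $\Xb=M$.
\end{itemize}
If {\rm(P)} fails, then \eqref{e:klm} is attained at a target with smooth positive density on $\Y$. If {\rm(P)} holds, then for each non-degenerate $\mu$ there are $C$ and $\kappa>\frac12$ such that $\|\phi_\mu-\phi_\nu\|_{L^2(\rho)}\le CW_1(\mu,\nu)^\kappa$ for all $\nu\in\Prob(\Y)$.
\end{corollary}

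These improved estimates hold at a given target $\mu$. When neither (a) nor (b) holds, we do not determine the best exponent that is uniform over all pairs of targets.

\subsection{Related works}
In $\R^d$, estimate \eqref{e:klm} is due to Delalande and Mérigot \cite{DM} for convex domains and to Letrouit and Mérigot \cite{LM} for John domains. The latter paper also finds sharp exponents for some sources which are not bounded above and below. Han and Zhu extended the theory to RCD spaces \cite{HZ1} and to sub-Riemannian manifolds \cite{HZ2}, where they show that their exponents are sharp by means of targets with three atoms. For Euclidean transport maps, the sharp $W_1$ exponent in $L^2$ is $\frac14$, by an estimate of Mérigot \cite{Me} and an example of Letrouit \cite{Le}; see also Ford \cite{Fo}. These lower bounds come from particular examples. To our knowledge, optimality for every admissible source in a given geometry is new, as is the criterion of Theorem \ref{t:crit}.

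In $W_2$, potentials are Lipschitz functions of the target when $\rho$ is uniform on a convex body \cite{O1}, or more generally log-concave on a convex body, as shown by Letrouit and Manole \cite{LMa}. By Theorem \ref{t:main}, under (a) or (b) this fails for every admissible source, and the $W_2$ exponent is at most $\frac23$. In particular, when (a) holds, no convexity assumption on $-\log\rho$ can restore it.

Conditions (a) and (b) are the classical obstructions to continuity of optimal maps. They go back to Caffarelli \cite{C1}, Ma, Trudinger and Wang \cite{MTW}, Loeper \cite{Lo1}, and Figalli, Rifford and Villani \cite{FRV}, and the two-point potential of Section \ref{s:geometry} comes from this line of work. The preprint \cite{O2} announces Hölder continuity of optimal maps between non-degenerate densities on all closed MTW manifolds. We do not use it, since Theorem \ref{t:crit} requires regularity of the potential, and continuity of the map does not by itself give this at the cut locus.

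Two other ideas are borrowed. The control of gradients by a duality gap in Section \ref{s:grad} is a form of the argument of \cite{Me}; compare \cite[Lemma 2.4]{Fo}, and \cite{Gi} for regular maps. Carlier, Delalande and Mérigot \cite{CDM} move a thin layer of mass near a kink of a convex function to test the stability of the pushforward by a \emph{fixed} map. Lemma \ref{l:volume} is a little-$o$ variant of their estimate for almost singular sets.

\subsection{Proof strategy and organization of the paper}
Suppose that $\psi_\mu$ has a crease. We move a mass $\eps$ across it, over a distance of order $\eps$, which costs $\eps^2$ in $W_1$. The average of $\nabla\psi_\mu$ then changes by order $\eps$, and this forces a duality gap of order $\eps^2$. The gap equals $\eps$ times the averaged jump of $\psi_\nu-\psi_\mu$ between the two layers, so this jump is of order $\eps$.

The main point is that the jump persists at a distance from the crease which does not depend on $\eps$. This holds because, once the crease itself is removed, a thin strip around it carries little of the second derivative of $\psi_\mu$. No regularity of the transport is needed.

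Section \ref{s:gap} contains the estimates on the gap. Section \ref{s:lower} proves Theorem \ref{t:crit}(i). Section \ref{s:geometry} produces creases that survive perturbation of the target and proves Theorem \ref{t:main}. Section \ref{s:upper} proves the improved estimates and Corollary \ref{c:models}.

\subsection{Notation}
Constants $C$ may change from line to line. They may depend on $M,\X,\Y,\rho,\mu$, but not on $\nu$ or $\eps$. In a chart, $|A|$ is the Lebesgue measure of $A$. For a convex function $f$ of one variable, $f''$ is a nonnegative measure.

\section{The duality gap}\label{s:gap}

\subsection{Preliminaries}
We use standard facts from \cite{Mc} and \cite[Chapters 5 and 10]{V}. On $\Xb$ one has $\phi_\mu(x)=\min_{y\in\Y}(c(x,y)-\psi_\mu(y))$, and we extend $\phi_\mu$ to $M$ by this formula. The function
\[
D_\mu(x,y)=c(x,y)-\phi_\mu(x)-\psi_\mu(y)
\]
is nonnegative if $x\in\Xb$ or $y\in\Y$, and $D_\mu(x,T_\mu x)=0$ for $\rho$-a.e.\ $x$.

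If $y\notin\Sigma_\mu$, the minimizer in \eqref{e:psi} is unique. We call it $S_\mu y$; the only minimizing velocity from $y$ to $S_\mu y$ is $-\nabla\psi_\mu(y)$. If $\mu$ is absolutely continuous, then $S_\mu T_\mu x=x$ and
\begin{equation}\label{e:flow}
\big(T_\mu x,\nabla\psi_\mu(T_\mu x)\big)=\Phi\big(x,-\nabla\phi_\mu(x)\big)\qquad\text{for $\rho$-a.e.\ }x,
\end{equation}
where $\Phi:TM\to TM$ is the geodesic flow at time one.

Fix $r_0>0$ so small that, for every $z\in\Xb\cup\Y$, normal coordinates on $B(z,3r_0)$ exist and are $2$-bi-Lipschitz. We call them \emph{standard charts}. By local semiconcavity of the squared distance, there is $\Lambda$ with the following property. In every standard chart and for every $w\in\Xb\cup\Y$, the function $c(w,\cdot)$ is $\Lambda$-Lipschitz and $\frac\Lambda2|\cdot|^2-c(w,\cdot)$ is convex. Both properties pass to all the potentials $\phi_\mu$ and $\psi_\mu$.

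Given $\mu,\nu\in\Prob(\Y)$, we always write
\[
u=\phi_\nu-\phi_\mu,\qquad v=\psi_\nu-\psi_\mu,\qquad g(x)=D_\mu(x,T_\nu x),\qquad G=\int g\dd\rho .
\]
The function $g$ is nonnegative and uniformly bounded. We have $\sup_M|v|\le\sup_{\Xb}|u|$ and
\begin{equation}\label{e:uv}
u(x)+v(y)=D_\mu(x,y)-D_\nu(x,y).
\end{equation}
Evaluating \eqref{e:uv} at $y=T_\nu x$ and at $y=T_\mu x$ gives
\begin{equation}\label{e:E}
E:=\int v\dd(\nu-\mu)=G+\int D_\nu(x,T_\mu x)\dd\rho(x)\ \ge\ G .
\end{equation}

\subsection{The gap controls gradients}\label{s:grad}
For a convex function $f$, a unit vector $e$ and $h>0$, put
\[
\omega_{h,e}f(x)=\frac{f(x+he)+f(x-he)-2f(x)}h\ge0 .
\]
In one variable, $\omega_hf(s)=\int(1-|s-t|/h)_+\,f''(\mathrm dt)$. Therefore
\begin{equation}\label{e:second}
\int_{s_1}^{s_2}\omega_hf(s)\dd s\le h\,f''\big((s_1-h,s_2+h)\big).
\end{equation}

\begin{lemma}\label{l:point}
In a standard chart, let $|e|=1$ and $0<h\le r_0$. At each $x\in\X\cap B(0,r_0)$ where $\phi_\mu$ and $\phi_\nu$ are differentiable,
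\begin{equation}\label{e:pointx}
|\partial_eu(x)|\le\omega_{h,e}\big(\tfrac\Lambda2|\cdot|^2-\phi_\mu\big)(x)+\frac{g(x)}h .
\end{equation}
At each $y\in B(0,r_0)$ where $\psi_\mu$ and $\psi_\nu$ are differentiable,
\begin{equation}\label{e:pointy}
|\partial_ev(y)|\le\omega_{h,e}\big(\tfrac\Lambda2|\cdot|^2-\psi_\mu\big)(y)+\frac{D_\mu(S_\nu y,y)}h .
\end{equation}
\end{lemma}

\begin{proof}
Gradients are taken in the chart. Let $y=T_\nu x$. The function $c(\cdot,y)-\psi_\nu(y)$ touches $\phi_\nu$ from above at $x$, so its only supergradient there is $\nabla\phi_\nu(x)$. For $x'$ in the chart, semiconcavity gives
\[
\phi_\mu(x')\le c(x',y)-\psi_\mu(y)\le\phi_\mu(x)+g(x)+\nabla\phi_\nu(x)\cdot(x'-x)+\tfrac\Lambda2|x'-x|^2 .
\]
With $f=\frac\Lambda2|\cdot|^2-\phi_\mu$ and $q=\nabla f(x)-\nabla u(x)$, this reads $f(x')\ge f(x)+q\cdot(x'-x)-g(x)$. Taking $x'=x\pm he$, we get
\[
\frac{f(x)-f(x-he)-g(x)}h\le q\cdot e\le\frac{f(x+he)-f(x)+g(x)}h .
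\]
By convexity, $\partial_ef(x)$ satisfies the same inequalities without $g(x)$. Subtracting proves \eqref{e:pointx}. For \eqref{e:pointy}, exchange the two variables.
\end{proof}

\begin{corollary}\label{c:grad}
We have $\int|\nabla u|\dd\rho\le C\sqrt G$. If $\nu\le b\vol$, then $\int|\nabla v|\dd\nu\le C_b\sqrt G$, where $C_b$ depends on $\nu$ only through $b$.
\end{corollary}

\begin{proof}
Cover $\Xb\cup\Y$ by finitely many balls $B(z,r_0)$. Apply Lemma \ref{l:point} in each coordinate direction and \eqref{e:second} on each coordinate line. In the second case, note that $\int D_\mu(S_\nu y,y)\dd\nu=G$. Each integral is then bounded by a constant times $h+G/h$, for every $h\le r_0$. Since $G$ is bounded, we may take $h$ to be a fixed multiple of $\sqrt G$, or let $h\to0$ if $G=0$.
\end{proof}

\section{A crease forces the exponent one half}\label{s:lower}

This section proves Theorem \ref{t:crit}(i).

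\subsection{Construction of the perturbation}
Choose a standard chart and a closed coordinate ball $B\subset U\cap B(0,r_0)$ with $\Haus(\Sigma_\mu\cap B)>0$. Let $f=\frac\Lambda2|\cdot|^2-\psi_\mu$.

\begin{lemma}\label{l:lines}
After a rotation of the chart, there are $a>0$, a compact set $A\subset\R^{d-1}$ with $|A|>0$, and a continuous $\gamma:A\to\R$ with the following property. For each $z\in A$, the point $(\gamma(z),z)$ lies in $B$, and $f_z(s):=f(\gamma(z)+s,z)$ satisfies $f_z''(\{0\})\ge a$.
\end{lemma}

\begin{proof}
The points where a convex function is not differentiable are covered by countably many Lipschitz graphs over hyperplanes \cite{Z}. One such graph $H$ satisfies $\Haus(H\cap\Sigma_\mu\cap B)>0$. For every unit vector $e$ close to the axis of $H$, the projection along $e$ is bi-Lipschitz on $H$. Choose a basis of such vectors.

A convex function with two-sided derivatives along a basis at some point is differentiable there. Hence, for some vector $e$ of the basis and some $a>0$, the set of points of $H\cap B$ where the one-sided derivatives of $f$ along $e$ differ by at least $a$ has positive $\Haus$ measure. This set is compact, because the subdifferential has a closed graph. Rotate so that $e=e_1$, and let $A$ be its projection.
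\end{proof}

Fix $R_0\in(0,r_0)$ such that the compact set
\[
N=\{(\gamma(z)+s,z):z\in A,\ |s|\le3R_0\}
\]
lies in $U\cap B(0,r_0)$. Fix $m>0$ such that $\mu\ge m\dd y$ on $N$. For $0<r\le R_0$, define two layers and a jump functional:
\begin{gather*}
P_r^\pm=\{(\gamma(z)\pm s,z):z\in A,\ r<s<2r\},\\
J_r(w)=\frac1r\Big(\int_{P_r^+}w\dd y-\int_{P_r^-}w\dd y\Big)
=\int_A\int_1^2\big[w(\gamma(z)+rt,z)-w(\gamma(z)-rt,z)\big]\dd t\dd z .
\end{gather*}
Let $L\ge2/m$ be a constant to be chosen later. For $\eps$ so small that $r:=L\eps\le\min(R_0,a/(8\Lambda))$, set
\begin{equation}\label{e:nu}
\nu=\nu_\eps=\mu+\frac1L\big(\mathbf 1_{P_r^+}-\mathbf 1_{P_r^-}\big)\dd y,
\qquad\text{so that}\qquad \int w\dd(\nu-\mu)=\eps J_r(w).
\end{equation}
This is a probability measure with $\frac12\mu\le\nu\le\frac32\mu$. It is obtained from $\mu$ by translating a mass $\eps|A|$ by $3re_1$. Hence
\begin{equation}\label{e:Wp}
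W_p(\mu,\nu)\le6L\eps\,(\eps|A|)^{1/p},\qquad1\le p\le\infty .
\end{equation}

\subsection{The size of the gap}

\begin{lemma}\label{l:size}
There is $C_1$, independent of $L$ and $\eps$, such that $C_1^{-1}\eps^2\le E\le C_1\eps^2$.
\end{lemma}

\begin{proof}
Since $\nu\le\frac32\mu$, Corollary \ref{c:grad} applies with constants independent of $L$ and $\eps$. As $\nu\ge\frac m2\dd y$ on $N$,
\[
E=\eps J_r(v)\le\eps\int_N|\partial_1v|\dd y\le C\eps\int|\nabla v|\dd\nu\le C\eps\sqrt E .
\]
This is the upper bound.

For the lower bound, let $Z$ be a smooth compactly supported vector field equal to $\partial_1$ on $N$, and let $K(y,q)=\langle Z(y),q\rangle$ on $TM$. By \eqref{e:flow},
\[
\int Z\psi_\nu\dd\nu=\int K\circ\Phi\big(x,-\nabla\phi_\nu(x)\big)\dd\rho(x),
\]
and the same identity holds for $\mu$. The function $K\circ\Phi$ is smooth and the gradients of the potentials are uniformly bounded. It follows that
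\begin{align*}
\Big|\int Z\psi_\mu\dd(\nu-\mu)\Big|
&\le\Big|\int Z\psi_\nu\dd\nu-\int Z\psi_\mu\dd\mu\Big|+\int|Zv|\dd\nu\\
&\le C\int|\nabla u|\dd\rho+C\int|\nabla v|\dd\nu\le C\sqrt E .
\end{align*}
By \eqref{e:nu}, the left-hand side equals $\eps|J_r(\partial_1\psi_\mu)|$. Lemma \ref{l:lines} gives
\[
-J_r(\partial_1\psi_\mu)=\int_A\int_1^2\big[f_z'(rt)-f_z'(-rt)-2\Lambda rt\big]\dd t\dd z\ge|A|(a-4\Lambda r)\ge\frac{a|A|}2 .
\]
Thus $\eps\le C\sqrt E$.
\end{proof}

\subsection{End of the proof of Theorem \ref{t:crit}(i)}
Lemma \ref{l:size} gives $J_r(v)=E/\eps\ge\eps/C_1$. We transfer this bound from the scale $r=L\eps$ to a fixed scale $R\le R_0$. Let
\[
\tau(R)=\int_Af_z''\big((-3R,3R)\setminus\{0\}\big)\dd z .
\]
This quantity does not depend on $L$ or $\eps$. By dominated convergence, $\tau(R)\to0$ as $R\to0$.

Suppose $r\le R$. Integrating along the lines parallel to $e_1$,
\[
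|J_R(v)-J_r(v)|\le\int_A\int_{r<|s|<2R}|\partial_1v(\gamma(z)+s,z)|\dd s\dd z .
\]
Apply \eqref{e:pointy} with $h=r$, and then \eqref{e:second}. The open intervals that occur are $(0,2R+r)$ and $(-2R-r,0)$, so the atom of $f_z''$ at $0$ does not contribute. Also $\int_ND_\mu(S_\nu y,y)\dd y\le2G/m\le 2E/m$. Therefore
\[
|J_R(v)-J_r(v)|\le r\,\tau(R)+\frac{2E}{mr}\le\Big(L\,\tau(R)+\frac{2C_1}{mL}\Big)\eps .
\]
First fix $L$ so large that $2C_1/(mL)\le1/(4C_1)$. Then fix $R$ so small that $L\tau(R)\le1/(4C_1)$. For all small $\eps$ we obtain $J_R(v)\ge\eps/(2C_1)$.

It remains to return to the source. By \eqref{e:uv}, $|v(T_\mu x)|\le|u(x)|+D_\nu(x,T_\mu x)$ for $\rho$-a.e.\ $x$. With \eqref{e:E}, this gives
\[
\frac{mR}{2C_1}\,\eps\le mR\,J_R(v)\le\int|v|\dd\mu\le\|u\|_{L^1(\rho)}+C_1\eps^2 .
\]
So $\|u\|_{L^1(\rho)}\ge mR\eps/(4C_1)$ for small $\eps$. Together with \eqref{e:Wp}, this proves Theorem \ref{t:crit}(i). \qed

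\section{Creases produced by the geometry}\label{s:geometry}

\subsection{A two-point potential}
Let $y_0$ be interior to $\Y$, and use normal coordinates centered at $y_0$. Let $x_1\ne x_2$ belong to $\X\setminus\Cut(y_0)$, and write $p_i=\log_{y_0}x_i$. Define
\begin{equation}\label{e:star}
\psi_*(y)=\min_{i=1,2}\big(c(x_i,y)-c(x_i,y_0)\big)=\min_{i=1,2}(-p_i\cdot y)+O(|y|^2).
\end{equation}
We call $q\in T_{y_0}M$ a \emph{contact velocity} if it is a minimizing velocity from $y_0$ to a point $x\in\Xb$ such that
\begin{equation}\label{e:contact}
c(x,y)-c(x,y_0)\ge\psi_*(y)\qquad\text{for all }y\in\Y .
\end{equation}
Near $y_0$, the left-hand side is at most $-q\cdot y+O(|y|^2)$. Thus $q\cdot y\le\max_i p_i\cdot y$ for all $y\in\R^d$, and every contact velocity lies in $[p_1,p_2]$. The two endpoints are contact velocities.

\begin{proposition}\label{p:crease}
Suppose that some $p\in[p_1,p_2]$ is not a contact velocity. Then there are an open ball $U\subset\Y$ and a nonempty $W_1$-open set $\mathcal O\subset\Prob(\Y)$ such that $\Haus(\Sigma_\mu\cap U)>0$ for all $\mu\in\mathcal O$.
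\end{proposition}

\begin{proof}
Let $\phi_*(x)=\min_{y\in\Y}(c(x,y)-\psi_*(y))$, and let $\mu_*\in\Prob(\Y)$ be the image of $\rho$ under $\exp(-\nabla\phi_*)$. This map is optimal, so $\phi_{\mu_*}-\phi_*$ is constant on $\Xb$. We have $\phi_*(x)+\psi_*(y)\le c(x,y)$ on $\Xb\times\Y$, and $\phi_*(x_i)\ge c(x_i,y_0)$. These inequalities show that $\min_{\Xb}(c(\cdot,y)-\phi_*)=\psi_*(y)$ for $y\in\Y$. Hence $\psi_{\mu_*}-\psi_*$ is constant on $\Y$.

If $\mu\to\mu_*$, then $\phi_\mu\to\phi_{\mu_*}$ uniformly on $\Xb$, by \eqref{e:klm} and the uniform Lipschitz bound. Consequently $\psi_\mu\to\psi_{\mu_*}$ uniformly.

Put $e=p_2-p_1$. We claim that there is $\delta>0$ such that $U=B(y_0,\delta)\subset\Y$ and
\begin{equation}\label{e:avoid}
\partial_e\psi_\mu(y)\ne-p\cdot e\qquad\text{whenever }W_1(\mu,\mu_*)<\delta\text{ and }y\in U\setminus\Sigma_\mu .
\end{equation}
Otherwise, equality holds along sequences $\mu_n\to\mu_*$ and $y_n\to y_0$. Along a subsequence, $S_{\mu_n}y_n$ tends to some $x\in\Xb$, and $-\nabla\psi_{\mu_n}(y_n)$ tends to a minimizing velocity $q$ from $y_0$ to $x$ with $q\cdot e=p\cdot e$. Uniform convergence gives $D_{\mu_*}(x,y_0)=0$. Since $D_{\mu_*}(x,\cdot)\ge0$, inequality \eqref{e:contact} holds, so $q$ is a contact velocity. Then $q\in[p_1,p_2]$, and $q\cdot e=p\cdot e$ forces $q=p$. This contradiction proves \eqref{e:avoid}.

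Let $w_\mu(y)=\psi_\mu(y)+p\cdot y$. The vector $p$ is not an endpoint, so $(p-p_1)\cdot e>0>(p-p_2)\cdot e$. By \eqref{e:star}, we can fix $t_0>0$ with $t_0|e|<\delta/2$ and $w_{\mu_*}(\pm t_0e)<w_{\mu_*}(0)$. By continuity,
\[
w_\mu(z\pm t_0e)<w_\mu(z)
\]
for all $\mu$ in a small open ball $\mathcal O$ around $\mu_*$ and all $z$ in a small ball $V\subset e^\perp$ around $0$. We take both radii less than $\delta/2$.

For such $\mu$ and $z$, the function $t\mapsto w_\mu(z+te)$ attains its maximum over $[-t_0,t_0]$ at an interior point. By \eqref{e:avoid}, the corresponding point of $U$ lies in $\Sigma_\mu$. The projection of $\Sigma_\mu\cap U$ onto $e^\perp$ therefore contains $V$, and $\Haus(\Sigma_\mu\cap U)>0$.
\end{proof}

\subsection{Proof of Theorem \ref{t:main}}
Under (b), the hypothesis of Proposition \ref{p:crease} holds by definition. Under (a), we check it by Loeper's computation \cite{Lo1}. Put $p=\log_{y_0}x_0$ and $x(s)=\exp_{y_0}(p+s\eta)$. For small $s$, we have $x(s)\in\X\setminus\Cut(y_0)$ and $\log_{y_0}x(s)=p+s\eta$. The function
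\[
F(s)=\partial_t^2\big|_{t=0}\,c\big(x(s),\exp_{y_0}(t\xi)\big)
\]
satisfies $F''(0)>0$ by (a). Let $\lambda=F'(0)/(2|\eta|^2)$ and $y(t)=\exp_{y_0}(t\xi+\lambda t^2\eta)$. Since $\xi\perp\eta$,
\[
c(x(s),y(t))-c(x(s),y_0)=-t\,p\cdot\xi-\lambda t^2p\cdot\eta+\frac{t^2}2\big(F(s)-sF'(0)\big)+O(t^3).
\]
The function $F(s)-sF'(0)$ has a strict local minimum at $0$. Fix a small $s_0>0$, and take $x_1=x(-s_0)$ and $x_2=x(s_0)$. For small $t\ne0$ we have $y(t)\in\Y$ and
\[
c(x_0,y(t))-c(x_0,y_0)<\psi_*(y(t)).
\]
So the midpoint $p$ of $[p_1,p_2]$ is not a contact velocity.

In both cases, Proposition \ref{p:crease} and Theorem \ref{t:crit}(i) show that \eqref{e:klm} is attained at every non-degenerate $\mu\in\mathcal O$. Since $\Y$ is the closure of its interior, measures with smooth positive density on $\Y$ are dense in $\Prob(\Y)$, and $\mathcal O$ contains one. \qed

\section{Improved stability in the absence of creases}\label{s:upper}

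In this section $\mu$ has a bounded density, $S=S_\mu$, and $\nu\in\Prob(\Y)$ is arbitrary. We let $\pi(\mathrm dy,\mathrm dy')$ be a coupling of $\mu$ and $\nu$ which is optimal for $W_1$.

\subsection{Truncating the gap}

\begin{lemma}\label{l:trunc}
For every nondecreasing $1$-Lipschitz function $\theta:\R\to\R$,
\[
\int\big[\theta(u)-\theta(u-g)\big]\dd\rho\le\int\min\big(D_\mu(Sy,y'),\osc\theta\big)\dd\pi .
\]
In particular, $G\le CW_1(\mu,\nu)$.
\end{lemma}

\begin{proof}
By \eqref{e:uv}, $u-g=-v\circ T_\nu$ and $-v(y')\ge u(Sy)-D_\mu(Sy,y')$. Hence
\[
\int\theta(u-g)\dd\rho=\int\theta(-v)\dd\nu\ge\int\theta\big(u(Sy)-D_\mu(Sy,y')\big)\dd\pi .
\]
Subtract this from $\int\theta(u)\dd\rho=\int\theta(u(Sy))\dd\pi$. For the last assertion, take $\theta(t)=t$ and use $D_\mu(Sy,y')\le C\dist(y,y')$.
\end{proof}

\begin{lemma}\label{l:volume}
Assume that $\Haus(\Sigma_\mu\cap\supp\mu)=0$, and fix $\delta>0$. Let $\mathcal B_r$ be the set of $y\in\supp\mu\setminus\Sigma_\mu$ such that $D_\mu(Sy,y')>\delta\dist(y,y')$ for some $y'$ with $\dist(y,y')\le r$. Then $\mu(\mathcal B_r)=o(r)$ as $r\to0$.
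\end{lemma}

\begin{proof}
It suffices to work in one standard chart, on the compact set $F=\supp\mu\cap\overline B(0,r_0)$. Let $f=\frac\Lambda2|\cdot|^2-\psi_\mu$. For $y\notin\Sigma_\mu$, put
\[
f_y(y')=f(y')-f(y)-\nabla f(y)\cdot(y'-y).
\]
This function is convex and nonnegative, and it vanishes at $y$. Semiconcavity of $c(Sy,\cdot)$ gives $D_\mu(Sy,y')\le f_y(y')$. The ratio $f_y(y')/|y'-y|$ is nondecreasing along rays from $y$. After changing $\delta$ and $r$ by fixed factors, it is therefore enough to show that $|F_r|=o(r)$, where
\[
F_r=\Big\{y\in F\setminus\Sigma_\mu:\ \sup_{B(y,r)}f_y\ge\delta r\Big\}.
\]

Let $y\in F_r$, and let $k(s)$ be the mean of $f_y$ over $\partial B(y,s)$. The function $k$ is convex and nondecreasing, with $k(0)=0$. For a.e.\ $s$ it satisfies $k'(s)=C_d\,s^{1-d}\Delta f(B(y,s))$, where $\Delta f$ is the distributional Laplacian, a nonnegative measure. The sub-mean value inequality for $f_y$ gives
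\[
\delta r\le\sup_{B(y,r)}f_y\le2^dk(2r)\le Cr^{2-d}\,\Delta f\big(B(y,3r)\big).
\]
Integrating over $y\in F_r$ and using Fubini's theorem, we obtain
\begin{equation}\label{e:Fr}
|F_r|\le C\delta^{-1}r\;\Delta f\big(F_r+B(0,3r)\big).
\end{equation}

Suppose that $r_n\to0$ and that $y_n\in F_{r_n}$ converges to $y$. Then $y\in F\cap\Sigma_\mu$. Indeed, if $f$ were differentiable at $y$, its subgradients on $B(y_n,r_n)$ would tend uniformly to $\nabla f(y)$, giving $\sup_{B(y_n,r_n)}f_{y_n}=o(r_n)$. Thus any open set containing $F\cap\Sigma_\mu$ contains $F_r+B(0,3r)$ for small $r$.

The field $\nabla f$ is locally of bounded variation, and the derivative of such a field gives no mass to $\Haus$-null sets \cite[Lemma 3.76]{AFP}. So $\Delta f(F\cap\Sigma_\mu)=0$. By outer regularity, the last factor in \eqref{e:Fr} tends to $0$.
\end{proof}

\subsection{Local and global variance estimates}

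\begin{lemma}\label{l:local}
Let $Q\subset\X$ be a ball of radius $r_Q\le r_0$, seen in the standard chart at its center. Let $u_Q$ be the Lebesgue mean of $u$ on $Q$, and fix $1<q<d/(d-1)$. Then
\[
\int_Q|u-u_Q|^2\dd x\le Cr_Q\int_Qg\dd x,\qquad\|u-u_Q\|_{L^{2q}(Q)}^2\le C\int_Qg\dd x ,
\]
with $C$ independent of $Q$.
\end{lemma}

\begin{proof}
Fix $x\in Q$. For a.e.\ $x'\in Q$, both potentials are differentiable at a.e.\ point of the segment $[x,x']$. Let $I$ be the integral of $g$ along this segment. By \eqref{e:pointx} and \eqref{e:second}, $|u(x)-u(x')|\le Ch+I/h$ for all $h\le r_0$. As $I$ is bounded, $|u(x)-u(x')|^2\le CI$. Averaging over $x'\in Q$ in polar coordinates around $x$ gives
\[
|u(x)-u_Q|^2\le C\int_Q\frac{g(z)}{|x-z|^{d-1}}\dd z .
\]
On $B(0,2r_Q)$, the kernel $|z|^{1-d}$ has $L^1$ norm at most $Cr_Q$ and bounded $L^q$ norm. Young's convolution inequality gives both estimates.
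\end{proof}

We use the following gluing result \cite[Proposition 3.7 and Lemma 3.8]{KLM}. There is a countable cover $\mathcal F$ of $\X$ by balls contained in $\X$, of radii at most $r_0$ and with bounded overlap, such that
\begin{equation}\label{e:glue}
\Var_\rho(w)\le C\sum_{Q\in\mathcal F}\ \inf_{s\in\R}\int_Q|w-s|^2\dd\rho
\end{equation}
for every bounded continuous $w$ on $\X$. Since $u$ has mean zero, Lemma \ref{l:local} yields
\begin{equation}\label{e:varG}
\|u\|_{L^2(\rho)}^2\le CG .
\end{equation}

\subsection{Proof of Theorem \ref{t:crit}(ii)}
Take any sequence $\nu\to\mu$ with $\nu\neq\mu$, and put $\eps=W_1(\mu,\nu)^{1/2}$. We first show that
\begin{equation}\label{e:small}
G_\eps:=\int\min\big(D_\mu(Sy,y'),3\eps\big)\dd\pi=o(\eps^2).
\end{equation}
Fix $\delta,K>0$. By Markov's inequality, the pairs with $\dist(y,y')>K\eps$ have mass at most $\eps/K$. Split the other pairs according to whether $y\in\mathcal B_{K\eps}$. This gives
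\[
G_\eps\le\frac{3\eps^2}K+CK\eps\,\mu(\mathcal B_{K\eps})+\delta\eps^2 .
\]
The middle term is $o(\eps^2)$ by Lemma \ref{l:volume}. Letting $K\to\infty$ and $\delta\to0$ proves \eqref{e:small}.

Fix $Q\in\mathcal F$, and let $s$ be a Lebesgue median of $u$ on $Q$. Apply Lemma \ref{l:trunc} with $\theta$ the projection onto $[s-2\eps,s+\eps]$. We get
\[
\int_{\{|u-s|<\eps\}}\min(g,\eps)\dd\rho\le G_\eps .
\]
For $h\le\eps$, we may replace $g$ by $C\min(g,\eps)$ in \eqref{e:pointx}, because $\nabla u$ is bounded. The truncation $w=\max(-\eps,\min(u-s,\eps))$ therefore satisfies
\[
\int_Q|\nabla w|\dd x\le C\big(h+G_\eps/h\big)\qquad(0<h\le\eps).
\]
Taking $h$ to be an arbitrarily small fixed multiple of $\eps$ shows that the left-hand side is $o(\eps)$. Since $0$ is a median of $w$, the $L^1$ Poincaré inequality gives $w/\eps\to0$ in $L^1(Q)$. Hence $(u-s)/\eps\to0$ in measure on $Q$.

As $s$ is a median, $|s-u_Q|\le2|Q|^{-1}\int_Q|u-u_Q|\dd x$. Lemma \ref{l:local} and the bound $G\le C\eps^2$ then show that $(u-s)/\eps$ is bounded in $L^{2q}(Q)$, where $q>1$. By Vitali's convergence theorem, it tends to $0$ in $L^2(Q)$. Thus each term of the sum in \eqref{e:glue}, applied to $u$, is $o(\eps^2)$.

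For any $\ell>0$, bounded overlap implies that only finitely many balls of $\mathcal F$ have radius larger than $\ell$. By Lemma \ref{l:local}, all the other balls together contribute at most $C\ell G\le C\ell\eps^2$. So $\limsup\eps^{-2}\|u\|_{L^2(\rho)}^2\le C\ell$. We conclude by letting $\ell\to0$. \qed

\subsection{Proof of Theorem \ref{t:crit}(iii)}
The $C^{1,\alpha}$ regularity of $\psi_\mu$ and the semiconcavity of $c(Sy,\cdot)$ give
\[
D_\mu(Sy,y')\le C\dist(y,y')^{1+\alpha}\qquad\text{for $\mu$-a.e.\ $y$ and all }y'\in\Y .
\]
Let $b=\sup_{\Xb}|u|$. Both $u$ and $u-g=-v\circ T_\nu$ take values in $[-b,b]$. Lemma \ref{l:trunc}, with $\theta$ the projection onto this interval, gives
\[
G\le\int\min\big(C\dist(y,y')^{1+\alpha},2b\big)\dd\pi\le C\,b^{\alpha/(1+\alpha)}\,W_1(\mu,\nu).
\]
The John condition implies that $\X\cap B(x,t)$ contains a ball of radius $t/C$, so
\begin{equation}\label{e:cork}
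\vol(\X\cap B(x,t))\ge C^{-1}t^d\qquad(x\in\Xb,\ 0<t\le1).
\end{equation}
Since $u$ is uniformly Lipschitz and bounded, it follows that $b^{d+2}\le C\|u\|_{L^2(\rho)}^2$. With \eqref{e:varG}, we obtain $\|u\|_{L^2(\rho)}^2\le C\|u\|_{L^2(\rho)}^{\beta}W_1(\mu,\nu)$, which is the claim. \qed

\subsection{Proof of Corollary \ref{c:models}}
Suppose that (P) fails. We check assumption (b) of Theorem \ref{t:main}. In $\R^d$, some segment with endpoints in $\X$ leaves $\Xb$, so (b) holds for every $y_0$ interior to $\Y$. On the unit sphere, choose $y_0$ with $-y_0\in\X$, and choose $x\notin\Xb$. Write $\log_{y_0}x=te$ with $|e|=1$ and $0\le t<\pi$. For $t'\in(t,\pi)$ close to $\pi$, the points $\exp_{y_0}(\pm t'e)$ lie in $\X\setminus\Cut(y_0)$. The segment $[-t'e,t'e]$ contains $te$, so (b) holds.

Suppose that (P) holds. By \eqref{e:cork} and the Lebesgue density theorem, $\partial\X$ has zero volume. So $\rho$ is bounded above and below a.e.\ on $\Xb$. Let $\mu$ be non-degenerate, and note that $\psi_\mu$ is a Kantorovich potential for the transport from $\mu$ to $\rho$.

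For densities bounded above and below on two convex bodies of $\R^d$, the potential is $C^{1,\alpha}$ up to the boundary for some $\alpha>0$, by Caffarelli \cite{C2}. For densities bounded above and below on the round sphere, it is $C^{1,\alpha}$ on the whole sphere, by Loeper \cite{Lo2}. In both cases Theorem \ref{t:crit}(iii) applies. \qed

\begin{thebibliography}{99}
\bibitem{AFP} L. Ambrosio, N. Fusco and D. Pallara, \emph{Functions of bounded variation and free discontinuity problems}, Oxford University Press, 2000.
\bibitem{C1} L. Caffarelli, The regularity of mappings with a convex potential, \emph{J. Amer. Math. Soc.} 5 (1992).
\bibitem{C2} L. Caffarelli, Boundary regularity of maps with convex potentials, \emph{Comm. Pure Appl. Math.} 45 (1992).
\bibitem{CDM} G. Carlier, A. Delalande and Q. Mérigot, Quantitative stability of the pushforward operation by an optimal transport map, \emph{Found. Comput. Math.} 25 (2025).
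\bibitem{DM} A. Delalande and Q. Mérigot, Quantitative stability of optimal transport maps under variations of the target measure, \emph{Duke Math. J.} 172 (2023).
\bibitem{FRV} A. Figalli, L. Rifford and C. Villani, Necessary and sufficient conditions for continuity of optimal transport maps on Riemannian manifolds, \emph{Tohoku Math. J.} 63 (2011).
\bibitem{Fo} W. Ford, Quantitative stability, coercivity and uniqueness of optimal transport plans, arXiv:2609.35574.
\bibitem{Gi} N. Gigli, On Hölder continuity-in-time of the optimal transport map towards measures along a curve, \emph{Proc. Edinb. Math. Soc.} 54 (2011).
\bibitem{HZ1} B.-X. Han and Z.-N. Zhu, Stability of optimal transport on metric measure spaces, arXiv:2602.19175.
\bibitem{HZ2} B.-X. Han and Z.-N. Zhu, Stability of optimal transport on sub-Riemannian manifolds, arXiv:2610.09688.
\bibitem{Kim} Y.-H. Kim, Counterexamples to continuity of optimal transport maps on positively curved Riemannian manifolds, \emph{Int. Math. Res. Not.} (2008).
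\bibitem{KLM} J. Kitagawa, C. Letrouit and Q. Mérigot, Stability of optimal transport maps on Riemannian manifolds, arXiv preprint, April 2025.
\bibitem{Le} C. Letrouit, Unstable optimal transport maps, arXiv preprint, 2025.
\bibitem{LMa} C. Letrouit and T. Manole, Sharp stability of Brenier potentials and its link to Poincaré inequalities, arXiv:2610.37659.
\bibitem{LM} C. Letrouit and Q. Mérigot, Gluing methods for quantitative stability of optimal transport maps, arXiv:2411.04908.
\bibitem{Lo1} G. Loeper, On the regularity of solutions of optimal transportation problems, \emph{Acta Math.} 202 (2009).
\bibitem{Lo2} G. Loeper, Regularity of optimal maps on the sphere: the quadratic cost and the reflector antenna, \emph{Arch. Ration. Mech. Anal.} 199 (2011).
\bibitem{MTW} X.-N. Ma, N. Trudinger and X.-J. Wang, Regularity of potential functions of the optimal transportation problem, \emph{Arch. Ration. Mech. Anal.} 177 (2005).
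\bibitem{Mc} R. McCann, Polar factorization of maps on Riemannian manifolds, \emph{Geom. Funct. Anal.} 11 (2001).
\bibitem{Me} Q. Mérigot, Sharp stability of Brenier maps via quantitative regularity of potentials, preprint, 2026.
\bibitem{O1} OpenAI, Sharp one-third stability of Brenier maps, preprint, 2026, github.com/openai/math.
\bibitem{O2} OpenAI, Uniform bi-Hölder transport from weak MTW, preprint, 2026, github.com/openai/math.
\bibitem{V} C. Villani, \emph{Optimal transport: old and new}, Springer, 2009.
\bibitem{Z} L. Zaj\'{\i}\v{c}ek, On the differentiation of convex functions in finite and infinite dimensional spaces, \emph{Czechoslovak Math. J.} 29 (1979).
\end{thebibliography}

\end{document}
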